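# A Short Convergence Proof for the Viscosity Explicit Midpoint Method in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Preechasilp's strong convergence theorem for the viscosity explicit midpoint method in Hadamard spaces, after a necessary correction. The printed hypothesis $\limsup\gamma_n(1-\gamma_n)(1-\beta_n)>0$ is insufficient, as an example on the real line shows. We prove the theorem with $\liminf$ in place of $\limsup$, and in fact under a weaker ratio condition. The proof shows that, once the anchor is frozen, every ball about the intended limit is eventually invariant. For resolvents of solvable monotone equilibrium problems, the hypothesis can be dropped.

*Keywords.* Viscosity approximation, explicit midpoint rule, nonexpansive mapping, Hadamard space, invariant ball.

## 1. Introduction

The midpoint rule for $y'=\Phi(y)$ evaluates $\Phi$ halfway between the current point and the next one. Its explicit form predicts the next point by an Euler step. Both forms have been adapted to finding fixed points of a nonexpansive mapping $T$.

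In Hilbert spaces, Alghamdi et al. [1] obtained weak convergence for the implicit form. Xu et al. [20] obtained strong convergence by adding a viscosity term given by a contraction $f$, and Marino et al. [12] treated the explicit form. Preechasilp carried both viscosity methods over to Hadamard spaces [13, 14]. The explicit one is

$$
\begin{aligned}
y_{n+1}&=\gamma_nx_n\oplus(1-\gamma_n)Tx_n,\\
x_{n+1}&=\alpha_nf(x_n)\oplus(1-\alpha_n)T\big(\beta_nx_n\oplus(1-\beta_n)y_{n+1}\big),\qquad n\ge0,
\end{aligned}\tag{1}
$$

with $\alpha_n,\beta_n,\gamma_n\in(0,1)$. Suppose that the fixed point set $F(T)$ is nonempty. Theorem 3.1 of [14] asserts that $\{x_n\}$ converges to the solution $q\in F(T)$ of

$$\langle\overrightarrow{qf(q)},\overrightarrow{pq}\rangle\ge0,\qquad p\in F(T),\tag{2}$$

provided that $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\limsup\gamma_n(1-\gamma_n)(1-\beta_n)>0$.

**As printed, this assertion is false** (Example 3.3). The upper limit should be a lower limit, which is what Case 1 of the proof in [14] needs in order to infer $d(x_n,Tx_n)\to0$. We therefore prove the corrected statement, keeping all the other hypotheses and the whole conclusion.

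The argument in [14] uses quasilinearization estimates, Δ-convergence, Banach limits, Xu's lemma [19], and a division into two cases based on Maingé's lemma [11]. The shortest route to the corrected statement that we know from the literature has two stages:

1. A constant $f$ is handled by a theorem of Khatibzadeh and Mohebbi [8, Theorem 2.3]. Its proof uses Δ-compactness, demiclosedness, and a lemma of Saejung and Yotkaew [16] that contains Maingé's case analysis.
2. A general $f$ is handled by comparison with a second iteration, following Suzuki [17]. Kohlenbach and Pinto [10] give this reduction in geodesic spaces.

**Question 1.1.** *Can the convergence of (1) be proved directly, without these lemmas on real sequences and without a second iteration?*

We show that it can. We freeze the anchor at $f(q)$ and prove that the resulting maps eventually send any given ball about $q$ into itself. The distance from $x_n$ to that ball then satisfies a linear recursion, which can simply be iterated. There is no need to show first that $\{x_n\}$ is bounded or that $d(x_n,Tx_n)\to0$, and no subsequence of $\{x_n\}$ is taken. Besides the basic geometry of the space, the only tool is the asymptotic center, whose short construction is included.

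Several ingredients are borrowed. Freezing the anchor is Suzuki's idea [17], and asymptotic centers go back to Edelstein [6]. We expand the anchored step by the CAT(0) inequality as in [8, 15]. Examining only steps that move away from $q$ is in the spirit of [11]. That averaging removes the need for regularity conditions on $\{\alpha_n\}$ was found in [5, 18]. Trapping iterates in a ball is also a familiar device. Our contribution is to use the invariance of the whole ball to replace both stages above, which we have not seen done elsewhere.

Section 2 contains the geometric background, Section 3 the proof and the counterexample, and Section 4 the application to equilibrium problems.

## 2. Preliminaries

A *Hadamard space* is a complete, uniquely geodesic metric space $(X,d)$ in which

$$d^2(tx\oplus(1-t)y,z)\le t\,d^2(x,z)+(1-t)d^2(y,z)-t(1-t)d^2(x,y)\tag{3}$$

for all $x,y,z\in X$ and $t\in[0,1]$. Here $tx\oplus(1-t)y$ is the point of the segment from $x$ to $y$ at distance $(1-t)d(x,y)$ from $x$. This standard definition is equivalent to the midpoint definition used in [14]; see [2, Chapter 1].

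Applying (3) in each argument gives $d^2(tx\oplus(1-t)y,\,tx'\oplus(1-t)y)\le t^2d^2(x,x')$. By symmetry and the triangle inequality,

$$d\big(tx\oplus(1-t)y,\;tx'\oplus(1-t)y'\big)\le t\,d(x,x')+(1-t)d(y,y').\tag{4}$$

The bracket in (2) is the notation of Berg and Nikolaev [3]:

$$\langle\overrightarrow{ab},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(a,y)+d^2(b,x)-d^2(a,x)-d^2(b,y)\big).$$

The next lemma is the classical construction of the asymptotic center.

**Lemma 2.1.** *Let $K\subseteq X$ be nonempty, closed and convex, let $\{w_k\}$ be a bounded sequence in $X$, and put $\varphi(y)=\limsup_k d^2(y,w_k)$. There is $p\in K$ such that*

$$\varphi(p)+d^2(p,y)\le\varphi(y),\qquad y\in K.\tag{5}$$

*If moreover $\{w_k\}\subseteq K$, $T:K\to K$ is nonexpansive and $d(w_k,Tw_k)\to0$, then $Tp=p$.*

*Proof.* Let $m=\inf_K\varphi$. By (3), for $y,y'\in K$ and $t\in(0,1)$,

$$m\le t\varphi(y)+(1-t)\varphi(y')-t(1-t)d^2(y,y').$$

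With $t=1/2$, this shows that a minimizing sequence is Cauchy. Its limit $p\in K$ satisfies $\varphi(p)=m$, since $\sqrt\varphi$ is 1-Lipschitz. To get (5), take $y'=p$, subtract $m$, divide by $t$ and let $t\to0$.

Under the additional assumptions, $d(Tp,w_k)\le d(p,w_k)+d(Tw_k,w_k)$ gives $\varphi(Tp)\le\varphi(p)$. Then (5) with $y=Tp$ gives $Tp=p$. □

We also recall why the limit in the theorem is well defined. For a constant sequence $w_k=u$, inequality (5) reads $\langle\overrightarrow{pu},\overrightarrow{yp}\rangle\ge0$ for $y\in K$. It characterizes $p$ as the nearest point $P_Ku$ of $K$ to $u$. The projection $P_K$ is nonexpansive [4, Proposition II.2.4].

Let $C$ be closed and convex, and let $T:C\to C$ be nonexpansive with $F(T)\neq\emptyset$. The set $F(T)$ is closed. It is also convex: if $x,y\in F(T)$ and $v=tx\oplus(1-t)y$, then (3) with $z=Tv$ gives $d^2(v,Tv)\le0$. So for every contraction $f:C\to C$, Banach's principle yields a unique $q$ with $q=P_{F(T)}f(q)$. By the characterization above, $q$ is the unique solution of (2) in $F(T)$.

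## 3. Main Results

For the parameters of (1), put

$$\lambda_n=(1-\beta_n)(1-\gamma_n),\qquad c_n=\lambda_n(1-\lambda_n).$$

**Theorem 3.1.** *Let $C$ be a closed convex subset of a Hadamard space, $T:C\to C$ a nonexpansive mapping with $F(T)\ne\emptyset$, and $f:C\to C$ a contraction with constant $\alpha\in[0,1)$. Suppose that $\alpha_n,\beta_n,\gamma_n\in(0,1)$ satisfy*

(i) $\alpha_n\to0$;

(ii) $\sum_n\alpha_n=\infty$;

(iii) $\liminf_n\gamma_n(1-\gamma_n)(1-\beta_n)>0$ *or, more generally,* $\alpha_n/c_n\to0$.

*Then, for every $x_0\in C$, the sequence (1) converges strongly to the point $q=P_{F(T)}f(q)$, the unique solution of (2) in $F(T)$.*

*Proof.* Since $1-\lambda_n\ge\gamma_n$, we have $c_n\ge\gamma_n(1-\gamma_n)(1-\beta_n)$. Thus $\alpha_n/c_n\to0$ under either form of (iii).

The point $\beta_nx_n\oplus(1-\beta_n)y_{n+1}$ lies on the segment from $x_n$ to $Tx_n$, at distance $\lambda_nd(x_n,Tx_n)$ from $x_n$. Hence

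$$x_{n+1}=\alpha_nf(x_n)\oplus(1-\alpha_n)S_nx_n,\qquad\text{where } S_nx=T\big((1-\lambda_n)x\oplus\lambda_nTx\big).$$

Each $S_n$ is nonexpansive by (4). For $x\in C$, write $z=(1-\lambda_n)x\oplus\lambda_nTx$ and $w=Tz=S_nx$. Then

$$d(w,Tw)\le d(z,Tz)\le d(z,Tx)+d(x,z)=d(x,Tx),$$

so (3) gives

$$d^2(w,q)\le d^2(z,q)\le d^2(x,q)-c_nd^2(w,Tw).\tag{6}$$

Fix $\varepsilon>0$ and put

$$u=f(q),\qquad B=\{x\in C:d(x,q)\le\varepsilon\},\qquad H_nx=\alpha_nu\oplus(1-\alpha_n)S_nx.$$

**Step 1: $H_n(B)\subseteq B$ for all large $n$.** Otherwise, for infinitely many $n$ there is $v_n\in B$ with $d(H_nv_n,q)>\varepsilon$. Put $w_n=S_nv_n$. By (3) and (6),

$$\varepsilon^2<\alpha_nd^2(u,q)+(1-\alpha_n)\big(\varepsilon^2-c_nd^2(w_n,Tw_n)\big)-\alpha_n(1-\alpha_n)d^2(u,w_n),$$

that is,

$$d^2(u,w_n)+\frac{c_n}{\alpha_n}\,d^2(w_n,Tw_n)<\frac{d^2(u,q)-\varepsilon^2}{1-\alpha_n}.$$

Along these indices, $\{w_n\}$ is therefore bounded and $d(w_n,Tw_n)\to0$. Lemma 2.1, with $K=C$ and $y=u$, gives $p\in F(T)$ such that

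$$d^2(u,p)\le\limsup d^2(u,w_n)\le d^2(u,q)-\varepsilon^2.$$

This is impossible, because $q$ is the fixed point nearest to $u$.

**Step 2: convergence.** Let $e_n=\operatorname{dist}(x_n,B)$. For large $n$ and every $v\in B$, Step 1 and (4) give

$$e_{n+1}\le d(x_{n+1},H_nv)\le\alpha_n\alpha\,d(x_n,q)+(1-\alpha_n)d(x_n,v).$$

Take the infimum over $v$ and use $d(x_n,q)\le e_n+\varepsilon$. With $\delta=\alpha\varepsilon/(1-\alpha)$, the result is

$$e_{n+1}-\delta\le\big(1-(1-\alpha)\alpha_n\big)(e_n-\delta).$$

The factors $1-(1-\alpha)\alpha_n$ are positive, and their product tends to $0$ by (ii). Hence $\limsup e_n\le\delta$, and so $\limsup d(x_n,q)\le\varepsilon/(1-\alpha)$. Since $\varepsilon$ was arbitrary, $x_n\to q$. □

A constant $f$ gives the Halpern-type version.

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, if $f\equiv u\in C$, then $x_n\to P_{F(T)}u$.*

We now show that the printed hypothesis of [14] does not suffice. We use the reflection $x\mapsto-x$, a standard test case for Halpern's iteration [7].

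**Example 3.3.** Let $X=C=\mathbb R$, $Tx=-x$, $f\equiv1$ and $x_0=0$, so that $F(T)=\{0\}$. Take

$$\alpha_n=\frac1{n+2},\qquad \beta_n=\gamma_n=\begin{cases}1/4,&n\text{ a power of }2,\\ \alpha_n/4,&\text{otherwise.}\end{cases}$$

Then (i) and (ii) hold, and $\limsup\gamma_n(1-\gamma_n)(1-\beta_n)=9/64>0$. The iteration is

$$x_{n+1}=\alpha_n+(1-\alpha_n)(2\lambda_n-1)x_n.$$

Since $\lambda_n\ge9/16$, every $x_n$ is nonnegative. If $n$ is not a power of $2$, then $2\lambda_n-1\ge1-\alpha_n$, so

$$x_{n+1}\ge\alpha_n+(1-\alpha_n)^2x_n\ge x_n+\alpha_n(1-2x_n).$$

If $x_n\to0$, then for all large $k$,

$$x_{2^{k+1}}-x_{2^k+1}\ge\frac12\sum_{2^k<n<2^{k+1}}\frac1{n+2}.$$

The left side tends to $0$ and the right side to $\frac12\log2$, a contradiction. Thus Theorem 3.1 and Corollary 3.2 of [14] fail as printed.

In this example $c_n\ge\gamma_n\lambda_n\ge9\alpha_n/64$. So the condition $\alpha_n/c_n\to0$ in Theorem 3.1 cannot be relaxed to boundedness of $\alpha_n/c_n$.

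## 4. Applications

Let $g:C\times C\to\mathbb R$ be monotone, that is, $g(x,y)+g(y,x)\le0$. Write $EP(g,C)$ for the set of $x\in C$ such that $g(x,y)\ge0$ for all $y\in C$. Fix $r>0$. We assume that the resolvent exists, meaning that for every $x\in C$ some $z=J_rx\in C$ satisfies

$$g(z,y)+r\langle\overrightarrow{xz},\overrightarrow{zy}\rangle\ge0,\qquad y\in C.\tag{7}$$

Conditions for existence, and the properties recalled next, are due to Khatibzadeh and Mohebbi [9].

Add (7) for $x$, tested at $y=J_rx'$, to (7) for $x'$, tested at $y=J_rx$. Monotonicity gives

$$d^2(J_rx,J_rx')\le\langle\overrightarrow{xx'},\overrightarrow{J_rx\,J_rx'}\rangle.\tag{8}$$

The right side is at most $d(x,x')\,d(J_rx,J_rx')$ by the Cauchy–Schwarz inequality [3]. Hence $J_r$ is single-valued and nonexpansive, and (7) shows that $F(J_r)=EP(g,C)$.

**Corollary 4.1.** *Let $C$ and $f$ be as in Theorem 3.1. Let $g$ be monotone with $EP(g,C)\ne\emptyset$, and suppose that $J_r$ exists. If $\{\alpha_n\}\subset(0,1)$ satisfies (i) and (ii), then for arbitrary $\beta_n,\gamma_n\in(0,1)$ the sequence (1) with $T=J_r$ converges strongly to the point $q=P_{EP(g,C)}f(q)$. In particular, if $f\equiv u$, the limit is $P_{EP(g,C)}u$.*

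*Proof.* Let $x$, $z$ and $w=Tz$ be as in (6). Inequality (8) for the pair $z,q$ gives

$$d^2(w,q)\le d^2(z,q)-d^2(z,w)\le d^2(x,q)-d^2(w,Tw).$$

This is the bound on $d^2(w,q)$ in (6), with $c_n$ replaced by $1$. Steps 1 and 2 apply with the same replacement, and the ratio condition becomes (i). □

So, whenever the resolvent and an equilibrium point exist, the conclusions of Corollaries 4.5 and 4.6 of [14] hold even without their third condition.

## 5. Conclusions

Strong convergence of the viscosity explicit midpoint method follows from the eventual invariance of balls about $q$ and one linear recursion. Given $\alpha_n\to0$ and $\sum\alpha_n=\infty$, the upper-limit condition printed in [14] is not sufficient. The lower-limit condition is sufficient, and so is the weaker condition $\alpha_n/c_n\to0$. Our proof uses the nonexpansiveness of $T$, so it does not settle the quasi-nonexpansive case raised in [14].
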